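# A Short Proof of the Stimulus-Response Representation of Finite Automata

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of Suppes's theorem that every connected finite automaton is, up to isomorphism, the asymptote of an initially unconditioned stimulus-response model. The model is Suppes's, but the argument for its convergence is different. A telescoping sum shows that the probability of guessing tends to zero, and an inequality between successive trials then shows that every response stays in use. No Markov chain is analyzed, and no probability of a tape is estimated. The proof allows any positive conditioning parameter and any guessing probabilities, including zero ones. Corollaries show that, for a connected automaton, the model eventually conditions every pattern, and give its exact expected number of errors.

## 1. INTRODUCTION

In answer to the claim that conditioning cannot even in principle account for the learning of a grammar, Suppes (1969a) proved that an organism obeying the axioms of stimulus sampling can be trained to behave as any connected finite automaton. The reach of this result was disputed by Arbib (1969) and Nelson (1975). Suppes (1977) reports a related theorem for reinforcement that says only whether a classification is right, with equivalence of classification behavior in place of isomorphism. My concern here is solely with the proof of the 1969 theorem.¹

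Suppes's construction is easy to describe, and I keep it. The organism's responses serve as the states of the automaton. On each trial the organism faces a pattern made up of its last response and a new letter, and the response prescribed by the transition table is reinforced. An additional start-up stimulus calls for the initial state.

The difficulty is that the experimenter controls only half of each pattern. A rat that is to learn what to do at a white card after turning left must first turn left. Suppes meets this difficulty by following the organism while it is still learning. For $p$ states and $m$ letters, he introduces a Markov chain with $p2^{mp+1}$ states and sorts these by the number of patterns conditioned. He then bounds the chance of rising from one level to the next. For this he takes a tape of bounded length leading to an unconditioned pattern, and estimates the joint probability that the tape is presented and that every guess along the way is right.

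The present argument starts from the other end. *Every guess, right or wrong, has a fixed chance of removing a pattern for good from the finite stock of unconditioned ones.* Guessing must therefore die out, wherever the organism happens to wander. But an organism that is not guessing follows the transition table, and in a connected automaton the table itself leads to every state. There is no need to ask where guesses lead, or to assume that a guess can ever be right.

The counting idea is an old one. In the one-element model of Bower (1961), an item with conditioning parameter $c$ is guessed at $1/c$ times on average. Charging each mistake to progress that cannot go on forever is the method of mistake bounds (Littlestone, 1988), and a similar alternative between following known transitions and meeting unknown ones is used by Kearns and Singh (2002). What I add is the observation that this count can replace the convergence analysis in Suppes's theorem.

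Sections 2 and 3 restate the definitions and axioms, and may be skipped by readers of the original paper. Section 4 contains the theorem and its whole proof. Section 5 draws two further consequences.

¹ The only complete proof known to me is the original one, which, as I recall, reappears in Suppes (2002). The reply to Arbib (Suppes, 1969b) includes a section on matters of proof. I have not seen that exchange in full, and the comparisons made here are with Suppes (1969a).

## 2. AUTOMATA

The notions needed go back to Rabin and Scott (1959).

**DEFINITION 1.** *A finite automaton is a structure $\mathfrak A=\langle A,\Sigma,M,s_0,F\rangle$, where $A$ (the states) and $\Sigma$ (the alphabet) are finite nonempty sets, $M:A\times\Sigma\to A$ is the transition table, $s_0\in A$ is the initial state, and $F\subseteq A$ is the set of final states.*

As in Suppes's proof, $A$ and $\Sigma$ are taken to be disjoint. Two automata are *isomorphic* if there are bijections between their states and between their alphabets that preserve the table, the initial state, and the set of final states. A *tape* is a finite string $w$ of letters, possibly empty, and $M(s,w)$ is the state reached from $s$ by applying the letters of $w$ in turn.

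**DEFINITION 2.** *An automaton is connected if each of its states is $M(s_0,w)$ for some tape $w$.*

Thus, by induction on the length of $w$, a set of states of a connected automaton that contains $s_0$ and is closed under transitions is all of $A$.

## 3. STIMULUS-RESPONSE THEORY

The theory is that of Suppes (1969a, Sec. 3). It concerns a set $\mathcal S$ of stimulus elements with a finite measure $\mu$, a set $R$ of responses, and a set $E$ of reinforcements. A trial begins in a state of conditioning, which assigns to each response $r$ the set $C_r$ of elements conditioned to it. A set $T\subseteq\mathcal S$ is then presented, a subset $s\subseteq T$ is sampled, a response is made, and a reinforcement follows. The space $X$ consists of the infinite sequences of trials, and $P$ is a probability measure on it. Statements about conditional probabilities apply only when the condition has positive probability.

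**DEFINITION 3.** *The structure $\langle\mathcal S,R,E,\mu,X,P\rangle$ is a stimulus-response model if it satisfies the following axioms.*

SAMPLING AXIOMS.

- **S1.** Almost surely $\mu(s)>0$ on each trial.
- **S2.** The distribution of $s$ given $T$ does not vary with the trial.
- **S3.** Given $T$, any two of its subsets with the same measure are equally likely to be sampled.
- **S4.** Given $T$, the sample is independent of the earlier history.

CONDITIONING AXIOMS.

- **C1.** Almost surely the sets $C_r$ are pairwise disjoint.
- **C2.** There is a constant $c>0$ such that, whatever the history, a sampled element not yet conditioned to the reinforced response becomes conditioned to it with probability $c$.
- **C3.** A trial on which no response is reinforced almost surely leaves the conditioning as it was.
- **C4.** An element outside the sample almost surely keeps its conditioning.

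RESPONSE AXIOMS.

- **R1.** If $s$ meets $\bigcup_{r'} C_{r'}$, then, whatever the history, response $r$ has probability $\mu(s\cap C_r)/\mu(s\cap\bigcup_{r'}C_{r'})$.
- **R2.** Otherwise response $r$ has a guessing probability $\rho_r$ that depends on neither the trial nor the history.

## 4. REPRESENTATION OF FINITE AUTOMATA

Let $S$ consist of an alphabet together with a new start-up stimulus $\sigma_0$. The stimulus elements of the model are the *patterns* $(r,\sigma)\in R\times S$. I write $x_n$ for the member of $S$ shown on trial $n$ and $y_n$ for the response on that trial. A presentation set $T_n$ with a single member is identified with that member. The next definition is Suppes's Definition 8.

**DEFINITION 4.** *Let $\langle R\times S,R,E,\mu,X,P\rangle$ be a stimulus-response model in which $R$ and $S$ are finite, $E$ has one reinforcement for each response, and $\mu$ is the counting measure. The model asymptotically becomes the automaton $\langle R,S-\{\sigma_0\},M,r_0,F\rangle$ if*

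(i) *the probability that $T_n=(y_{n-1},x_n)$ tends to $1$;*

(ii) *for all $r,r'\in R$ and $\sigma\ne\sigma_0$, we have $M(r,\sigma)=r'$ if and only if $P(y_n=r'\mid T_n=(r,\sigma))\to1$;*

(iii) *for all $r\in R$, $P(y_n=r_0\mid T_n=(r,\sigma_0))\to1$;*

(iv) *$F\subseteq R$.*

**REPRESENTATION THEOREM FOR FINITE AUTOMATA** (Suppes). *Every connected finite automaton is isomorphic to one that some stimulus-response model asymptotically becomes. The model can be chosen so that nothing is conditioned at the start.*

*Proof.* Let $\mathfrak A=\langle A,\Sigma,M,s_0,F\rangle$ be connected. Put $R=A$, $r_0=s_0$, and $S=\Sigma\cup\{\sigma_0\}$, and extend the table by $M(r,\sigma_0)=r_0$. Fix any $c\in(0,1]$ and any probability distribution $\rho$ on $R$. Begin with no pattern conditioned, set $y_0=r_0$ by convention, and run trial $n$ as follows.

(a) A stimulus $x_n$ is drawn so that, given the past, each member of $S$ has probability at least a fixed $\tau>0$. (Independent uniform draws will do.) The single pattern $T_n=(y_{n-1},x_n)$ is presented and sampled.

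(b) If $T_n$ is conditioned to a response, $y_n$ is that response. Otherwise $y_n$ is drawn from $\rho$, and the trial is called a *guess*.

(c) The response $M(T_n)$ is reinforced. If the trial is a guess, $T_n$ becomes conditioned to $M(T_n)$ with probability $c$. No other change of conditioning occurs.

Each random draw in (b) and (c) is independent of all that precedes it. These rules determine $P$. A pattern $a$ can only ever be conditioned to $M(a)$, so (c) gives C1, C2, and C4, and C3 is vacuous. Rule (a) gives S1–S4, and rule (b) gives R1 and R2. We therefore have a stimulus-response model, and in it

$$y_n=M(y_{n-1},x_n)\quad\text{unless trial } n \text{ is a guess.}\tag{1}$$

First, *guessing dies out.* Let $g_n$ be the probability that trial $n$ is a guess, and let $u_n$ be the expected number of unconditioned patterns when that trial begins. By (c), $u_n-u_{n+1}=cg_n$. Summing gives

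$$c\sum_{n\ge1}g_n\le u_1=|R\times S|,\qquad\text{so}\qquad g_n\to0.\tag{2}$$

Second, *every response stays in use.* By (a), we have $P(x_n=\sigma_0)\ge\tau$ and $P(T_n=(r,\sigma))\ge\tau P(y_{n-1}=r)$. Hence, by (1),

$$P(y_n=r_0)\ge\tau-g_n,\qquad P\bigl(y_n=M(r,\sigma)\bigr)\ge\tau P(y_{n-1}=r)-g_n.\tag{3}$$

Since $g_n\to0$, the set of responses $r$ with $\liminf_n P(y_n=r)>0$ contains $r_0$ and is closed under transitions. By connectedness it is all of $R$.

Every pattern $(r,\sigma)$ therefore has positive probability on all sufficiently late trials, and by (1) and (2),

$$P\bigl(y_n\ne M(r,\sigma)\mid T_n=(r,\sigma)\bigr)\le\frac{g_n}{\tau P(y_{n-1}=r)}\longrightarrow0.\tag{4}$$

So, given $T_n=(r,\sigma)$, the response $M(r,\sigma)$ has limiting probability $1$ and every other response has limiting probability $0$. This proves both directions of (ii), and for $\sigma=\sigma_0$ it proves (iii). Conditions (i) and (iv) hold by construction. The model thus asymptotically becomes $\mathfrak A$ itself. ∎

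The brevity of the proof does not come from choosing an easier model. Rules (a)–(c) describe the process that Suppes analyzes, with two differences. He requires every $\rho_r$ to be positive, which we have not needed. He also counts all the pairs $(r,\sigma_0)$ as one element for purposes of conditioning. The proof applies equally under that convention, which merely lowers $u_1$ in (2).

## 5. COMPLETE CONDITIONING AND EXPECTED ERRORS

The main step of Suppes's proof is that the probability of all patterns being conditioned tends to $1$. The argument above bypasses this statement, but it is easily recovered, again without positive guessing probabilities.

**COROLLARY ON COMPLETE CONDITIONING.** *In the model (a)–(c) for a connected finite automaton, almost surely every pattern $a$ is conditioned to $M(a)$ from some trial on. Hence the probability that all patterns are conditioned on trial $n$ tends to $1$.*

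*Proof.* By (2) the number of guesses has finite expectation, so it is almost surely finite. Fix a pattern $(r,\sigma)$ and a tape $w$ with $M(r_0,w)=r$. Let $\ell$ be the length of the string $\sigma_0w\sigma$, and divide the trials into consecutive blocks of length $\ell$.

Given the earlier trials, the stimuli of a block spell this string with probability at least $\tau^\ell$. Any $k$ consecutive blocks therefore all fail to spell it with probability at most $(1-\tau^\ell)^k$, so almost surely infinitely many blocks spell it. One of these contains no guess. By (1), its last trial presents $(r,\sigma)$, and since that trial is not a guess, the pattern is conditioned. Conditioning is permanent and there are finitely many patterns, so the corollary follows. ∎

Call trial $n$ an *error* if $y_n\ne M(T_n)$. Applied to one pattern at a time, the count in (2) becomes exact.

**COROLLARY ON ERRORS.** *In the model (a)–(c) for a connected finite automaton, the expected total number of errors is*

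$$\frac1c\sum_{a\in R\times S}\bigl(1-\rho_{M(a)}\bigr).$$

*Proof.* Let $g_n(a)$ be the probability that trial $n$ is a guess with $T_n=a$. Then $cg_n(a)$ is the probability that $a$ becomes conditioned on trial $n$. By the preceding corollary this almost surely happens on exactly one trial, so $\sum_n g_n(a)=1/c$. A guess at $a$ is an error with probability $1-\rho_{M(a)}$, and by (1) only guesses can be errors. Summing over $n$ and $a$ gives the formula. ∎

This is the familiar expression for expected errors in Bower's model, summed over the patterns. With uniform guessing, $p$ states, and $m$ letters, it equals $(p-1)(m+1)/c$. Although the organism's own responses determine when it meets each pattern, the expected cost in errors is the same as if the table, with its start-up entries, were learned as a list of paired associates.
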